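# The Limits of Convergent Learning: Deep Networks Can Learn Unrelated Representations at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained networks are often expected to learn the same representation once they are wide enough and trained well enough. We prove that this is false, already for modular addition with cross-entropy loss and weight decay. In a near-optimal ReLU network with at least two hidden layers, every hidden layer has effective dimension polylogarithmic in the modulus $p$, however wide it is. As a result, any hidden layer of one run and any hidden layer of an independent run have expected CKA similarity $\mathrm{polylog}(p)/p$. No fixed representation is similar to a typical run. The depth requirement is sharp: on the simplest of our tasks, all optimal networks with one wide hidden layer have the same representation.

We then show that gradient flow itself breaks the agreement. Two wide networks with two hidden layers and Xavier initialization first fit this task with the same representation, and afterwards separate. With linear activations they end up nearly orthogonal, and their maximum subspace match is almost empty. With tanh activations, with probability at least $1/2-o(1)$, they end up at a distance that does not shrink with the width.

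## 1 Introduction

Much work on interpreting neural networks assumes that the features found in one trained network would be found again in another. If the representation is determined by the task, then studying it teaches us about the task. If it is determined by the random seed, we learn about one run only.

Li et al. (2016) studied this question empirically under the name *convergent learning*. Wang et al. (2018) gave it a precise form through their subspace match model, and measured very little similarity in most convolutional layers. They left open whether the networks really learn different representations or whether the metric is at fault.

Later work has mostly favoured the second explanation. Centered kernel alignment (CKA) finds similarities that earlier metrics miss (Kornblith et al., 2019). The Platonic representation hypothesis (Huh et al., 2024) proposes that large capacity, many tasks and a bias toward simple solutions drive networks to a common kernel.

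Several theorems support this view. Hidden kernels become deterministic at infinite width over a fixed training time (Mei et al., 2018; Yang and Hu, 2021; Chizat et al., 2024). For shallow networks, the approximation extends to long times under stability or decay assumptions (Glasgow et al., 2025; Glasgow and Bruna, 2026), although unstable examples can require exponential width (arXiv:2612.44103). Representations also align in a deep linear regression model (Ziyin and Chuang, 2025), and minimizing the norm can single out one geometry within an orbit of parameter symmetries (Theiss et al., 2026).

In this work we show that the first explanation can hold at every width. Our test case is modular addition, where the learned features are observed to vary with the seed (Nanda et al., 2023; Chughtai et al., 2023). Wide maximum-margin networks with one quadratic hidden layer use all Fourier frequencies (Morwani et al., 2024), so one might attribute this variation to limited width. For deeper networks, McCracken et al. (2025) argued that $O(\log p)$ random frequencies suffice, and observed about that many. We prove a converse for effective dimension: *every* near-optimal deep network is compressed, whatever algorithm it implements. A compressed representation cannot respect the symmetry of the task, so each run has to make an arbitrary choice.

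The low-rank bias of depth and weight decay is well known (Timor et al., 2023; Jacot, 2023). The closest works are Súkeník et al. (2024) and Garrod and Keating (2024), who show that the symmetric solution known as neural collapse is not globally optimal in deep models. Garrod and Keating also find that it remains locally stable at sufficiently small weight decay, and that width favours it. Our results bound the activations of every layer of a nonlinear network. They also show that the symmetric solution is unstable over a very large range of weight decay, so that gradient flow leaves it however wide the network is.

We make three contributions.

1. We determine the optimal regularized loss of deep ReLU networks on modular addition up to a constant factor, and bound the effective dimension of every hidden layer of every near-optimal network (Theorem 9).
2. We prove that independent near-optimal networks have vanishing similarity in all hidden layers, uniformly in the width (Theorem 10). With one hidden layer, the similarity can instead be forced to equal 1 (Theorem 4).
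3. We prove that, for gradient flow with two hidden layers, the limits of large width and long training do not commute (Theorem 13).

Section 2 describes the model. Section 3 studies optimal networks, Section 4 studies gradient flow, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The effective dimension of a matrix $M$ is its *stable rank* $\mathrm{sr}(M)=|M|^2/\|M\|_{\rm op}^2$.

Let $p$ be a prime and let $k\ge1$. There are $N=p^k$ inputs $a\in\mathbb Z_p^k$. Each is encoded as the concatenation $x(a)\in\mathbb R^{kp}$ of $k$ one-hot vectors and has label $y(a)=a_1+\dots+a_k \bmod p$. The case $k=2$ is ordinary modular addition. The case $k=1$ asks the network to classify $p$ orthonormal inputs, and we call it the *recall task*. The training set $S$ is any set of at least $\delta N$ inputs, where $\delta>0$ is fixed.

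A network $\theta$ with $L-1$ hidden layers computes
$$h_0=x(a),\qquad z_l=W_lh_{l-1}+b_l\quad(1\le l\le L),\qquad h_l=\sigma_l(z_l)\quad(1\le l<L).$$
Until Section 4, we take $\sigma_l(s)=\max(s,\alpha_ls)$ with $\alpha_l\in[0,1]$ and at least one $\alpha_l<1$. This covers ReLU, leaky ReLU and linear embedding layers.

Let $\ell(a)$ be the softmax cross-entropy of the logits $z_L(a)$, and let $\mathcal L$ be its average over $S$. For $0<\lambda\le1$, the objective is
$$F=\mathcal L+\frac\lambda2\sum_{l=1}^L|W_l|^2 .$$
Let $F^*$ be the infimum of $F$ for the given architecture and training set. A network is *$\kappa$-optimal* if $F\le\kappa F^*$. Throughout, $\gamma=\log(p/\lambda)$.

The task is preserved by the group $G$ of maps $a\mapsto ua+t$, where $u\in\mathbb Z_p\setminus\{0\}$ and $t\in\mathbb Z_p^k$. Such a map acts on labels by $y\mapsto uy+\sum_it_i$. It acts on networks by permuting the columns of $W_1$ and the rows of $W_L$ and $b_L$.

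**Definition 1 (Symmetric Run).** A random network is a *symmetric run* if its distribution is invariant under $G$.

This condition concerns the training procedure, and an individual outcome need not be invariant. Suppose each layer is initialized with i.i.d. entries, and $S$ is either the whole input set or a uniformly random subset of a given size. Then gradient descent, SGD and Adam all give symmetric runs, because their updates commute with permutations of the input and output coordinates. Conditioning on $\kappa$-optimality preserves the symmetry. When $S$ is random, independent runs draw it independently.

A *representation* is a matrix $H$ with $N$ columns, whose rows are activation vectors over all inputs. We write $H_l$ and $Z_l$ for the matrices with columns $h_l(a)$ and $z_l(a)$. An element $g\in G$ permutes the columns, which we write as $H\mapsto HP_g$. Let $\Pi$ be the projection orthogonal to the all-ones vector $\mathbf 1$, and put $\bar H=H\Pi$.

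**Definition 2 (Similarity).** Let $H,H'$ be representations with $\bar H,\bar H'\ne0$, and let $K=\bar H^\top\bar H$ and $K'=\bar H'^\top\bar H'$ be their kernels.

1. Their CKA is $\mathrm{CKA}(H,H')=\langle K,K'\rangle/(|K||K'|)$.
2. Their Procrustes similarity is $\mathrm{Proc}(H,H')=\|\bar H\bar H'^\top\|_*/(|\bar H||\bar H'|)$. This is their cosine after the best rotation (Williams et al., 2021).
3. For $\epsilon\in[0,1)$, an *$\epsilon$-match* consists of a set of rows of $\bar H$ and a set of rows of $\bar H'$ such that each row $v$ in either set is within $\epsilon|v|$ of the span of the other set. The *maximum matching similarity* $s(\epsilon)$ is the fraction of all rows that belong to some $\epsilon$-match.

The third measure is that of Wang et al. (2018), applied to centered activation vectors.

## 3 A Theory of Optimal Representations

We first show that a low-dimensional representation cannot be reproduced by a symmetric run. It then remains to determine the dimension of the representations that training favours.

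Write $\tau(H)=\mathrm{tr}K/|K|$, and note that $\tau(H)\le\min\{\mathrm{sr}(\bar H),\sqrt{\mathrm{rank}\,\bar H}\}$.

**Lemma 3 (Averaging Lemma).** *Let $g$ be uniform in $G$.*

1. *If $K\succeq0$ and $K\mathbf 1=0$, then $\mathbb E\,P_g^\top KP_g\preceq\frac{\mathrm{tr}K}{p-1}I$.*
2. *$\mathbb E\,\mathrm{CKA}(HP_g,H')\le\min\Big\{\frac{\tau(H)\tau(H')}{p-1},\frac{\tau(H)}{\sqrt{p-1}}\Big\}$.*
3. *$\mathbb E\,\mathrm{Proc}(HP_g,H')\le\frac{\|\bar H\|_*}{|\bar H|\sqrt{p-1}}$.*

### 3.1 Structure of Shallow Optima

With one hidden layer, the recall task determines the representation.

**Theorem 4.** *Let $k=1$, $S=\mathbb Z_p$, $L=2$ and $\lambda<1/p$, and let the width be at least $p-1$. Then $F$ attains its minimum, and there is $\mu^*=\mu^*(p,\lambda)>0$ such that every minimizer has $\bar H_1^\top\bar H_1=\mu^*\Pi$. Hence any two minimizers have $\mathrm{CKA}=\mathrm{Proc}=s(0)=1$.*

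### 3.2 Structure of Deep Optima

Now let $L\ge3$. In this subsection, $c$ and $C$ are positive constants that depend only on $k$, $L$, $\delta$ and the slopes $\alpha_l$. We assume that $p\ge C$ and that all hidden widths are at least $C\log p$. There is no upper bound on the widths.

The main quantity is how much weight a layer spends to transmit variance.

**Definition 5 (Waste).** The variance of hidden layer $l$ is $v_l=|\bar H_l|^2/N$. For $2\le l\le L-1$ with $v_l>0$, the *waste* of layer $l$ is $e_l=|W_l|^2v_{l-1}/v_l$.

Small waste forces low dimension on both sides of the weight matrix.

**Lemma 6 (Waste Lemma).** *Each of $\mathrm{sr}(\bar H_{l-1})$, $\mathrm{sr}(\bar H_l)$ and $\|\bar Z_l\|_*^2/|\bar Z_l|^2$ is at most $e_l$. In particular, $e_l\ge1$.*

A network that fits the data must keep many classes apart. This costs a factor of $\log p$ at every matrix between two hidden layers.

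**Lemma 7 (Separation Lemma).** *Suppose $\mathcal L\le1/10$, and put $\mu=\log\frac1{5\mathcal L}$. For $1\le l\le L-1$,*
$$v_l\prod_{j=l+1}^L|W_j|^2\ge c\,\mu^2p\,(\log p)^{L-1-l}.$$

A network with $O(\log p)$ random frequencies pays no more than this. The construction follows Nanda et al. (2023) and McCracken et al. (2025), and we keep track of its norm.

**Lemma 8.** *$F^*\le C\lambda(p\gamma)^{2/L}(\log p)^{1-2/L}$.*

Since the two bounds match, a near-optimal network has little room for waste.

**Theorem 9 (Compression Theorem).** *Let $\lambda\le1/p$. Then*
$$F^*=\Theta\big(\lambda(p\gamma)^{2/L}(\log p)^{1-2/L}\big).$$
*Let $1\le\kappa\le p^{1/(2L)}$, and put $d_l=C\kappa^L(\log p)^{\max(l-1,1)}$. Every $\kappa$-optimal network satisfies*
$$\mathrm{sr}(\bar H_l)\le d_l\quad(1\le l<L),\qquad \|\bar Z_l\|_*^2\le d_l|\bar Z_l|^2\quad(2\le l<L).$$

Our main result follows from this theorem and the Averaging Lemma.

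**Theorem 10 (Divergence Theorem).** *Let $\theta$ be a symmetric run that is almost surely $\kappa$-optimal, with $\lambda$ and $\kappa$ as in Theorem 9.*

1. *Let $\theta'$ be an independent run of this kind, possibly with another architecture and weight decay, and let $d'_m$ be its bounds from Theorem 9. For all hidden layers $l$ of $\theta$ and $m$ of $\theta'$,*
$$\mathbb E\,\mathrm{CKA}(H_l,H'_m)\le\frac{d_l\,d'_m}{p-1}.$$
2. *Let $H'$ be any representation independent of $\theta$, with $\bar H'\neq0$. Then*
$$\mathbb E\,\mathrm{CKA}(H_l,H')\le\frac{d_l}{\sqrt{p-1}}\quad(1\le l<L),\qquad \mathbb E\,\mathrm{Proc}(Z_l,H')\le\sqrt{\frac{d_l}{p-1}}\quad(2\le l<L).$$

For example, take two networks with two hidden layers, trained on the same full addition table to within a constant factor of the optimum. Their expected CKA is $O(\log^2p/p)$ in both layers.

**Remark 1.** Part 2 rules out a common "Platonic" representation, since $H'$ can be any candidate for it. The Procrustes bound shows that the effect is not caused by the emphasis that CKA places on the largest eigenvalues. The dependence on $\kappa$ shows that reproducibility is expensive: a symmetric run with constant expected CKA to a fixed representation cannot be almost surely $p^{\beta}$-optimal for any fixed $\beta<1/(2L)$ and large $p$.

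With stronger weight decay, near-optimality can be replaced by local optimality.

**Corollary 11.** *Let $\lambda=p^{-(2+\beta)/L}$ with fixed $0<\beta<1/2$, so that $F^*\to0$ as $p\to\infty$. Theorem 10 holds for symmetric runs that end at local minima with $\mathcal L\le1/10$, with $d_l=Cp^\beta(\log p)^{l+1}$.*

## 4 Gradient Flow

A very wide network starts from an almost symmetric state. One might therefore hope that gradient flow stays at a symmetric, reproducible solution even though better ones exist. We show that this solution is unstable.

A *second-order point* is a point with zero gradient and positive semidefinite Hessian. The next result holds for arbitrary data.

**Theorem 12 (Rank Theorem).** *Take finitely many feature vectors $h_i$ with $|h_i|\le1$ and arbitrary labels from $p$ classes. Let $F$ be the mean cross-entropy of the logits $W_3W_2W_1h_i$, plus $\frac\lambda2\sum_{l=1}^3|W_l|^2$. At every second-order point, the three matrices have a common rank*
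$$r\le4(F/\lambda)^{3/4}\le6(\log p/\lambda)^{3/4}.$$

In particular, this applies to a three-matrix linear head on any backbone with normalized output. On the recall task, the symmetric solution has rank $p-1$, while its $F/\lambda$ is of order $p$ up to powers of $\gamma$. The exponent $3/4$ therefore excludes it. The proof counts symmetric perturbations, as in the rank bound of Pataki (1998). There are about $r^2$ directions in which depth creates negative curvature, while the softmax Hessian has trace at most 1 and cannot compensate for all of them.

We now follow the whole trajectory. Take the recall task with $S=\mathbb Z_p$, and a network with two hidden layers of width $n$ and no biases:
$$H_1=\sigma(W_1),\qquad H_2=\sigma(W_2H_1),\qquad Z=W_3H_2 .$$
Here $\sigma$ is the identity or $\tanh$. We use Xavier initialization: the entries are independent centered Gaussians, of variance $2/(n+p)$ in $W_1,W_3$ and $1/n$ in $W_2$. Training is the gradient flow $\dot\theta=-\nabla F$. Let $\Gamma=(H_1^\top H_1,H_2^\top H_2)$, which determines the hidden layers up to rotation.

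**Theorem 13 (Agreement, Then Divergence).** *There is an absolute constant $C$ with the following property. Fix $p\ge C$ and $\exp(-p^{1/10})\le\lambda\le p^{-3}$. The flow converges as $t\to\infty$, and two independent runs satisfy the following as $n\to\infty$.*

1. *With probability tending to 1, both have $\mathcal L\le C\lambda p\gamma^2$ and classify every input correctly at all times $t\in[1/\lambda,\infty]$.*
2. *At each fixed finite time $t\ge1/\lambda$, we have $\Gamma-\Gamma'\to0$ in probability. In both layers, $\mathrm{CKA}\to1$ and $s(0)\to1$ in probability.*
3. *If $\sigma$ is the identity, then at $t=\infty$, for any hidden layer of each run,*
$$\limsup_n\mathbb E\,\mathrm{CKA}\le\frac{C\gamma^{3/2}}{p^{1/4}},\qquad\limsup_n\mathbb E\,s(\epsilon)\le\frac{C\gamma^{3/2}}{(1-\epsilon^2)\,p^{1/4}}.$$
4. *If $\sigma=\tanh$, there is $c=c(p,\lambda)>0$ such that at $t=\infty$,*
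$$\liminf_n\ \mathbb P\big(|\Gamma-\Gamma'|\ge c\big)\ge\tfrac12 .$$

In part 3, a similarity that is undefined may be given any value in $[0,1]$.

**Remark 2.** The two runs share their data, architecture and deterministic training rule, and differ only in their initialization. Parts 2 to 4 show that the deterministic infinite-width limit need not describe the end of training, even after the data have been fitted.

## 5 Conclusion

Wang et al. (2018) asked whether low similarity reflects different representations or a poor metric. We have shown that the difference can be real, can appear under several metrics, and can persist at unlimited width and under exact optimization. On our tasks, the bias toward simple solutions causes the disagreement, and the similarity bound tends to zero as the number of classes grows.

Three questions remain open. First, we have not proved that gradient descent on deep ReLU networks reaches the solutions covered by Theorem 10 or Corollary 11. Second, for tanh networks we prove a gap that is independent of the width, but not near-orthogonality. Third, our arguments need a symmetry in the distribution of the training set, so they do not cover two runs that share one generic training set.

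## A Omitted Proofs in Section 3

**Proof of Lemma 3 (Averaging Lemma).** Averaging over translations removes the off-diagonal entries of $K$ in the Fourier basis of $\mathbb Z_p^k$. The diagonal entries are nonnegative, sum to $\mathrm{tr}K$, and vanish at frequency $0$. Averaging over dilations replaces the entry at $\xi\ne0$ by its mean over the $p-1$ distinct frequencies $u\xi$. This proves part 1.

Call the averaged kernel $K_0$. By part 1,
$$\langle K_0,K'\rangle\le\frac{\mathrm{tr}K\,\mathrm{tr}K'}{p-1},\qquad |K_0|^2\le\frac{(\mathrm{tr}K)^2}{p-1}.$$
These give the two bounds in part 2.

For part 3, take a singular value decomposition $\bar H=\sum_js_ju_jw_j^\top$. Then $\|\bar HP_g\bar H'^\top\|_*\le\sum_js_j|\bar H'P_g^\top w_j|$. Part 1 applied to $K'$ gives $\mathbb E|\bar H'P_g^\top w_j|^2\le|\bar H'|^2/(p-1)$. ∎

**Proof of Theorem 4.** Let $Z$ be the $p\times p$ logit matrix. The mean of the margins $Z_{aa}-Z_{ya}$ over $y\ne a$ is $\mu=\mathrm{tr}(\Pi Z\Pi)/(p-1)$.

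The function $m\mapsto\log(1+\sum_ye^{-m_y})$ is strictly convex and symmetric on $\mathbb R^{p-1}$. Hence $\mathcal L\ge\log(1+(p-1)e^{-\mu})$. Equality holds only if all margins equal $\mu$, in which case $\Pi Z\Pi=\mu\Pi$.

A 1-Lipschitz function does not increase variance, so $|\bar H_1|\le|W_1|$. Therefore
$$(p-1)\mu=\langle W_2^\top,\bar H_1\rangle\le\tfrac12\big(|W_2|^2+|\bar H_1|^2\big)\le\tfrac12\big(|W_2|^2+|W_1|^2\big),$$
and equality forces $W_2^\top=\bar H_1$. Together these bounds give
$$F\ge\psi(\mu):=\log(1+(p-1)e^{-\mu})+\lambda(p-1)\max(\mu,0).$$
Since $\lambda<1/p$, the function $\psi$ has a unique minimizer $\mu^*$, and $\mu^*>0$.

To attain $\psi(\mu^*)$, choose $W_1$ with $W_1^\top W_1=\mu^*\Pi$ and put $W_2=W_1^\top$. Take $b_1$ large enough that all preactivations are positive, and put $b_2=-W_2b_1$. Every minimizer must then have $\mu=\mu^*$ and equality in both bounds. Thus $\bar H_1^\top\bar H_1=\Pi W_2\bar H_1=\Pi Z\Pi=\mu^*\Pi$.

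Two minimizers therefore differ by an isometry after centering, and the centered activation vectors of each span $\mathbf 1^\perp$. ∎

**Proof of Lemma 6 (Waste Lemma).** The activation is nondecreasing and 1-Lipschitz, so
$$(\sigma_l(s)-\sigma_l(t))^2\le(\sigma_l(s)-\sigma_l(t))(s-t)\le(s-t)^2 .$$
Summing over neurons and pairs of inputs gives
$$|\bar H_l|^2\le\langle\bar H_l,\bar Z_l\rangle\le|\bar Z_l|^2,\qquad\text{where }\bar Z_l=W_l\bar H_{l-1}.\tag{1}$$
The first claim follows from $|\bar H_l|\le|W_l|\,\|\bar H_{l-1}\|_{\rm op}$. Next,
$$\|\bar Z_l\|_*\le|W_l||\bar H_{l-1}|=\sqrt{e_l}\,|\bar H_l|\le\sqrt{e_l}\,|\bar Z_l|,$$
which is the third claim. Finally, (1) gives
$$|\bar H_l|^2\le\|\bar H_l\|_{\rm op}\|\bar Z_l\|_*\le\sqrt{e_l}\,\|\bar H_l\|_{\rm op}|\bar H_l|,$$
which is the second. ∎

**Proof of Lemma 7 (Separation Lemma).** Let $w_y$ be row $y$ of $W_L$, and let $\bar h_l(a)$ be column $a$ of $\bar H_l$. Call $a\in S$ *good* if
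$$\ell(a)\le4\mathcal L,\qquad|\bar h_l(a)|^2\le\frac{4v_l}\delta,\qquad|w_{y(a)}|^2\le\frac{4|W_L|^2}{\delta p}.$$
Each label belongs to exactly $N/p$ inputs. By Markov's inequality, each condition fails for at most a quarter of $S$. Hence there are at least $\delta N/4$ good inputs, and they carry at least $\delta p/4$ different labels. Since $e^{4\mathcal L}\le1+5\mathcal L$, the correct logit of a good input exceeds every other logit by at least $\mu$.

We now cover the good inputs layer by layer, in the spirit of Bartlett et al. (2017). Sudakov's inequality (Vershynin, 2018, Section 7.4) states that the covering numbers of a bounded set $T$ in Euclidean space satisfy
$$\rho\sqrt{\log\mathcal N(T,\rho)}\le C\,\mathbb E\sup_{t\in T}\langle\xi,t\rangle,$$
where $\xi$ is a standard Gaussian vector and $C$ is absolute. If $T$ is the image of the unit ball under $W$, the expectation is at most $|W|$.

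Put $q=(\log p)/(2L)$. Biases and activations do not increase distances. So layer $j$ maps any ball of radius $\rho$ into at most $e^q$ balls of radius $C\rho|W_j|/\sqrt q$.

At layer $l$, the good inputs lie in one ball of radius $2\sqrt{v_l/\delta}$. At layer $L-1$, they therefore lie in at most $e^{qL}=\sqrt p$ balls of radius
$$\rho=C\sqrt{v_l}\prod_{j=l+1}^{L-1}\frac{|W_j|}{\sqrt{\log p}} .$$
As $\sqrt p<\delta p/4$, some ball contains good inputs $a,a'$ with different labels $y,y'$. Adding their two margins gives
$$2\mu\le\langle w_y-w_{y'},\,h_{L-1}(a)-h_{L-1}(a')\rangle\le\frac{C|W_L|\rho}{\sqrt p}.$$
Squaring proves the lemma. ∎

**Proof of Lemma 8.** Let $r=\lceil8\log p\rceil$, and draw $\omega_1,\dots,\omega_r$ independently and uniformly from $\mathbb Z_p$. For each $t\ne0$, Hoeffding's inequality shows that $\frac1r\sum_j\cos(2\pi\omega_jt/p)$ exceeds $1/2$ with probability at most $e^{-r/8}\le1/p$. We can therefore fix frequencies for which all $p-1$ averages are at most $1/2$.

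Identify $\mathbb R^2$ with $\mathbb C$. There is a network $\Phi$, independent of $p$ and with activations $\sigma_1,\dots,\sigma_{L-1}$, that computes the product of $k$ unit complex numbers to within $1/8$. Indeed, one hidden layer with a continuous nonpolynomial activation approximates any continuous function uniformly on a compact set (Leshno et al., 1993). Each remaining layer passes its input unchanged, by adding a large bias that the next layer removes.

Run $r$ copies of $\Phi$ in parallel, and set all unused weights to zero. Copy $j$ receives the numbers $e^{2\pi i\omega_ja_m/p}$ for $1\le m\le k$. These are obtained from $x(a)$ by a matrix of squared norm $kp$. If $\Phi_j$ is the output of copy $j$, define the logit of class $y$ as
$$\frac{4\gamma}r\sum_{j=1}^r\mathrm{Re}\big(e^{-2\pi i\omega_jy/p}\,\Phi_j\big).$$
Every margin is at least $4\gamma(1-\frac12-\frac28)=\gamma$, so $\mathcal L\le pe^{-\gamma}=\lambda$. The weights satisfy
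$$|W_1|^2\le Crp,\qquad|W_l|^2\le Cr\quad(1<l<L),\qquad|W_L|^2\le C\gamma^2p/r .$$

The activations are positively homogeneous. We may thus multiply the matrices by positive factors with product 1, and adjust the biases, without changing the logits. Making the norms equal gives $|W_l|^2\le C(p^2\gamma^2r^{L-2})^{1/L}$ for every $l$, as required. ∎

**Proof of Theorem 9 (Compression Theorem).** The covariance of $x(a)$ has operator norm $1/p$, so (1) gives $v_1\le|W_1|^2/p$.

We multiply the wastes so that the variances cancel. Timor et al. (2023) use a similar product to bound the stable ranks of weight matrices. By Lemma 7, any network with $\mathcal L\le1/10$ has $v_l>0$ and
$$1\le\prod_{j=2}^le_j=\frac{v_1}{v_l}\prod_{j=2}^l|W_j|^2\le\frac{C\prod_{j=1}^L|W_j|^2}{\mu^2p^2(\log p)^{L-1-l}}\qquad(1\le l<L).\tag{2}$$

Let $U$ be the upper bound in Lemma 8, and consider any network with $F\le\kappa U$. Since $\kappa p^{2/L}\le p^{5/6}\le\lambda^{-5/6}$, we have $F\le C\lambda^{1/6}\gamma$. Also $\gamma\le2\log(1/\lambda)$. For large $p$, it follows that $5\mathcal L\le\lambda^{1/7}\le1/2$, and hence $\mu\ge\gamma/14$. By the AM–GM inequality,
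$$\prod_{j=1}^L|W_j|^2\le\Big(\frac{2F}{\lambda L}\Big)^L.\tag{3}$$

Taking $l=1$ in (2) and using (3) gives $F\ge cU$. This proves the lower bound on $F^*$.

Substituting $F\le\kappa U$ into (3) and (2) gives $e_2\cdots e_l\le C\kappa^L(\log p)^{l-1}$. Every factor is at least 1, so $e_l\le d_l$ for $l\ge2$. Lemma 6 now gives all the stated bounds, with $e_2$ controlling the first hidden layer. ∎

**Proof of Theorem 10 (Divergence Theorem).** Let $g$ be uniform in $G$ and independent of everything else. By symmetry, replacing $H_l$ and $Z_l$ with $H_lP_g$ and $Z_lP_g$ leaves the expectations unchanged. Condition on everything except $g$, and apply Lemma 3 with the bounds of Theorem 9. ∎

**Proof of Corollary 11.** Multiplying $W_l$ and $b_l,\dots,b_L$ by $s>0$ multiplies the logits by $s$. At a local minimum, the derivative of $F$ at $s=1$ vanishes. Convexity of $\mathcal L$ in the logits then gives
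$$\lambda|W_l|^2=-\langle\nabla\mathcal L(Z_L),Z_L\rangle\le\mathcal L(0)-\mathcal L(Z_L)\le\log p .$$
Since $\mu\ge\log2$, inequality (2) yields $e_l\le Cp^\beta(\log p)^{l+1}$ for $l\ge2$. By Lemma 6, this handles all layers except the first.

For the first layer, (1) gives $v_2\le|W_2|^2v_1/\mathrm{sr}(\bar H_1)$, which would cost one more logarithm than claimed. We remove it by improving the norm bound. Write $\pi$ for the softmax vector of an input and $\mathrm{Ent}$ for entropy. The identity
$$-\langle\nabla\ell(z),z\rangle=\mathrm{Ent}(\pi)-\ell(z)$$
and the bound $\mathrm{Ent}(\pi)\le\log2+(1-\pi_y)\log p\le\log2+\ell\log p$ give $\lambda|W_l|^2\le1+\mathcal L\log p$.

It remains to improve the margin bound when $\mathcal L$ is large. At a good input in the proof of Lemma 7, we have $\sum_{y\ne y(a)}e^{z_y-z_{y(a)}}\le1/2$. So at most $p^{1/4}$ wrong labels have margin below $\frac14\log p$. One of the $\sqrt p$ balls contains good inputs with $m\ge\delta\sqrt p/4$ different labels. Choose one input for each of these labels. At most $mp^{1/4}<\binom m2$ pairs have a margin below $\frac14\log p$ in either direction, so some pair has none. Lemma 7, and hence (2), therefore also holds with $\mu=\frac14\log p$. This gives $\mathrm{sr}(\bar H_1)\le e_2\le Cp^\beta\log p\le d_1$.

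The proof of Theorem 10 now applies. Lemma 8 shows that $F^*\to0$. ∎

## B Omitted Proofs in Section 4

**Proof of Theorem 12 (Rank Theorem).** Let $M=W_3W_2W_1$ and $R=-\nabla_M\mathcal L$. At a critical point,
$$\lambda W_1=W_2^\top W_3^\top R,\qquad\lambda W_2=W_3^\top RW_1^\top,\qquad\lambda W_3=RW_1^\top W_2^\top .$$
Hence $W_1W_1^\top=W_2^\top W_2$ and $W_2W_2^\top=W_3^\top W_3$. We can therefore write
$$W_1=U_1DV^\top,\qquad W_2=U_2DU_1^\top,\qquad W_3=UDU_2^\top,$$
where $D=\mathrm{diag}(t_1,\dots,t_r)$ is positive and the other factors have orthonormal columns. We may assume $r\ge1$. The equation for $W_2$ becomes $U^\top RV=\lambda D^{-1}$.

For a symmetric matrix $X$, replace $D$ with $D+sX$ in all three factors. Then $M$ becomes $U(D+sX)^3V^\top$. Define
$$T(X)=D^2X+DXD+XD^2,\qquad \mathcal Q(X)=\operatorname{mean}_i\,(UXV^\top h_i)^\top\Sigma_i\,(UXV^\top h_i).$$
Here $\Sigma_i=\mathrm{diag}(\pi_i)-\pi_i\pi_i^\top$, and $\pi_i$ is the softmax vector of example $i$. The coefficient of $s^2$ in $F$ is
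$$\tfrac32\lambda|X|^2-\lambda\,\mathrm{tr}\big(D^{-1}(DX^2+XDX+X^2D)\big)+\tfrac12\mathcal Q(T(X)).$$
Since $X$ is symmetric, $\mathrm{tr}(D^{-1}XDX)=\sum_{a,b}X_{ab}^2t_b/t_a\ge|X|^2$. The coefficient is nonnegative at a second-order point, so
$$3\lambda|X|^2\le \mathcal Q(T(X)).\tag{4}$$

The form $\mathcal Q$ is positive semidefinite on the space of all $r\times r$ matrices. Its trace is
$$\operatorname{mean}_i\mathrm{tr}(U^\top\Sigma_iU)\,|V^\top h_i|^2\le\operatorname{mean}_i(1-|\pi_i|^2)\le\operatorname{mean}_i(1-e^{-2\ell_i})\le2F .$$

Let $J$ index the $\lceil r/2\rceil$ smallest entries of $D$, and let $m=\max_{a\in J}t_a^2$. At least $r/2$ of the $t_a^2$ are at least $m$, and $\frac32\lambda|D|^2\le F$. Thus $m\le4F/(3\lambda r)$.

The standard orthonormal basis of the symmetric matrices supported on $J\times J$ has at least $r^2/8$ elements. The map $T$ multiplies each of them by a scalar $t_a^2+t_at_b+t_b^2\le3m$. Summing (4) over this basis gives
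$$\frac{3\lambda r^2}8\le18m^2F\le\frac{32F^3}{\lambda^2r^2}.$$
Hence $r\le4(F/\lambda)^{3/4}$.

Finally, convexity gives $\lambda|D|^2=\langle R,M\rangle\le\log p-\mathcal L$. So $F\le\frac32\log p$, which proves the second bound. ∎

**Proof of Theorem 13 (Agreement, Then Divergence).** In this proof, $c$ and $C$ are absolute constants. Constants in $O(\cdot)$ may depend on $p$, $\lambda$ and, where one is fixed, a time horizon, but never on $n$. "With high probability" means with probability tending to 1 as $n\to\infty$.

Put $R=-\nabla_Z\mathcal L=(I-\mathrm{softmax}(Z))/p$, with the softmax applied to each column. Write $\nabla_l$ for $\nabla_{W_l}\mathcal L$, and $\circ$ for the entrywise product. Call a $p\times p$ matrix *invariant* if it commutes with every $P_g$. Since $G$ is 2-transitive on $\mathbb Z_p$, the invariant matrices are the linear combinations of $\Pi$ and $I-\Pi$.

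We use two standard results.

- A bounded gradient trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984).
- If a smooth map has an everywhere invertible derivative, then only a null set of points converge under iteration to fixed points at which the derivative has an eigenvalue of modulus greater than 1 (Lee et al., 2019).

Our $F$ is analytic and coercive. Applying the second result to the time-one map shows that the flow converges almost surely to a second-order point.

Steps 1 to 4 treat the linear network, and Steps 5 and 6 treat tanh.

*Step 1: an energy that is independent of the width.* Let $\Omega$ be the event that all three initial matrices have operator norm at most 3. It has high probability, and we work on it.

Differentiation gives the usual balance laws (cf. Arora et al., 2018):
$$W_1W_1^\top-W_2^\top W_2=e^{-2\lambda t}B,\qquad W_3^\top W_3-W_2W_2^\top=e^{-2\lambda t}B',\tag{5}$$
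where $B$ and $B'$ are the initial values. Note that $B\succeq-9I$.

The objective $F$ is initially of order $\lambda n$, so we subtract the part that simply decays. Put $\beta=-\mathrm{tr}B-9p$. By (5),
$$\mathcal E:=F-\tfrac\lambda2\beta e^{-2\lambda t}=\mathcal L+\tfrac\lambda2\big(2|W_1|^2+|W_3|^2+9pe^{-2\lambda t}\big).$$

Let $Q=Q(t)$ be the projection onto the column space of $W_1$, which has dimension at most $p$. Again by (5),
$$|W_2(I-Q)|^2=-e^{-2\lambda t}\,\mathrm{tr}((I-Q)B)\ge\beta e^{-2\lambda t},\qquad\text{and so}\qquad|W_2Q|^2\le2\mathcal E/\lambda .$$
Since $\nabla_2=-W_3^\top RW_1^\top=\nabla_2Q$, we have $\dot W_2(I-Q)=-\lambda W_2(I-Q)$. It follows that
$$\dot{\mathcal E}\le-u^2,\qquad u^2:=|\dot W_1|^2+|\dot W_2Q|^2+|\dot W_3|^2 .\tag{6}$$
Also $\mathcal E(0)\le C\log p$. Hence $|W_1|$ and $|W_3|$ are $O(1)$ uniformly in time, and by (5) so is $\|W_2\|_{\rm op}$.

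*Step 2: symmetry holds up to any fixed time.* Fix a horizon $T$. On a set where the operator norms are $O(1)$, the vector field is $O(1)$-Lipschitz in the Frobenius norm. By Grönwall's inequality, each entry of $Z(t)$ and $\Gamma(t)$, for $t\le T$, is an $O(1)$-Lipschitz function of the initialization on $\Omega$.

Extend this function to all initializations with the same Lipschitz constant. The initial entries have variance at most $2/n$, so the Gaussian Poincaré inequality bounds its variance by $O(1/n)$. Thus $Z(t)$ and $\Gamma(t)$ are within $o(1)$ of their conditional means given $\Omega$, in probability. These means are invariant, because the run is symmetric and $\Omega$ is preserved by $G$.

The approximation is uniform on $[0,T]$, since $Z$ and $\Gamma$ are $O(1)$-Lipschitz in $t$. An invariant logit matrix gives the same loss on every input, so
$$\sup_{t\le T}\max_a|\ell(a)-\mathcal L|\to0\quad\text{in probability}.\tag{7}$$

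*Step 3: the linear network fits with small norm.* By the law of large numbers, $W_1(0)^\top W_1(0)\to2I$. By independence, the compression of $W_2(0)^\top W_2(0)$ to the column space of $W_1(0)$ tends to $I$. So with high probability $B\succeq\frac12I$ on a $p$-dimensional subspace, and the same holds for $B'$.

By (5), the $p$ singular values of $W_1$, and those of $W_3$, are then at least $e^{-\lambda t}/\sqrt2$. Hence $|\nabla_2|\ge c|R|$ for $t\le1/\lambda$.

Put $\mathcal E_*=C_1\lambda p\gamma^2$, with a large absolute constant $C_1$ chosen below. If $\mathcal E(0)>\mathcal E_*$, let $[0,t_1)$ be the longest initial interval on which
$$t<1/\lambda,\qquad\mathcal E>\mathcal E_*,\qquad\mathcal E-\mathcal L<\mathcal E_*/2 .$$
On this interval, (7) gives $\ell(a)\ge\mathcal E/4$ for all $a$, with high probability. The diagonal entries of $R$ are $(1-e^{-\ell(a)})/p$. Consequently
$$u\ge|\nabla_2|-\lambda|W_2Q|\ge\frac{c\min(\mathcal E,1)}{\sqrt p}-\sqrt{2\lambda\mathcal E}\ge\frac{c\min(\mathcal E,1)}{2\sqrt p}.$$
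The last inequality holds for large $p$, because $\lambda p\gamma^2\le\mathcal E\le C\log p$ and $\lambda\le p^{-3}$. Using (6), we obtain
$$\int_0^{t_1}u\,dt\le C\sqrt p\int_{\mathcal E_*}^{\mathcal E(0)}\frac{ds}{\min(s,1)}\le C\sqrt p\,\gamma,\qquad t_1\le Cp\Big(\mathcal E(0)+\frac1{\mathcal E_*}\Big)<\frac1\lambda .$$

The first bound gives $|W_1|,|W_3|\le C\sqrt p\,\gamma$. Hence $\mathcal E-\mathcal L\le C_0\lambda p\gamma^2$ on $[0,t_1]$, with $C_0$ independent of $C_1$. Choose $C_1\ge4C_0$. The interval can then end only because $\mathcal E$ reaches $\mathcal E_*$.

By (6), with high probability,
$$\mathcal E(t)\le\mathcal E_*\quad\text{for all }t\ge1/\lambda,\qquad\text{and so}\qquad F(\infty)\le\mathcal E_*.\tag{8}$$
For large $p$ we have $2p\,\mathcal E_*<\log2$. Thus $\mathcal L\le2\mathcal E_*$ implies that every input is classified correctly. This proves part 1 for the linear network.

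*Step 4: parts 2 and 3 for the linear network.* Fix $t\ge1/\lambda$. Step 2 gives $\Gamma-\Gamma'\to0$. It also shows that $Z\Pi$ is within $o(1)$ of a matrix $\mu\Pi$, and (8) forces $\mu\ge1$.

Since $Z\Pi=W_3\bar H_2=W_3W_2\bar H_1$, each $\bar H_l$ has $p-1$ singular values bounded below independently of $n$. Thus $\mathrm{CKA}\to1$.Moreover, the centered activation vectors of both runs span $\mathbf 1^\perp$, so $s(0)=1$ with high probability. This proves part 2.

For part 3, condition each run on ending at a second-order point with $F\le\mathcal E_*$. This event has high probability and is preserved by $G$ and by rotations of the hidden layers. By Theorem 12, both hidden layers have rank at most $r=C(p\gamma^2)^{3/4}$. Lemma 3 gives $\mathbb E\,\mathrm{CKA}\le r/(p-1)$.

The network fits the data, so $\bar H_l\ne0$. By rotation invariance, every row $w$ of $\bar H_l$ is then almost surely nonzero. Let $Q'$ project onto the centered row space of the chosen layer of the other run. Part 1 of Lemma 3 gives $\mathbb E\,|Q'w|^2/|w|^2\le r/(p-1)$.

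A row that belongs to an $\epsilon$-match has $|Q'w|^2\ge(1-\epsilon^2)|w|^2$. Markov's inequality therefore yields
$$\mathbb E\,s(\epsilon)\le\frac r{(p-1)(1-\epsilon^2)},$$
which completes part 3.

*Step 5: parts 1 and 2 for tanh.* Start the linear and tanh flows from the same point, and fix $T$. Let $\eta_n$ be the largest absolute entry of $W_1$ or $W_2W_1$ along the linear flow on $[0,T]$. Each column of these matrices has a rotation-invariant distribution, has norm $O(1)$, and is $O(1)$-Lipschitz in time. Hence $\eta_n\to0$ in probability.

Consider any point with operator norms $O(1)$ at which the entries of $W_1$ and $W_2W_1$ are at most $\eta=O(1)$ in absolute value. We have $|\tanh s-s|\le|s|^3$ and $|\tanh's-1|\le s^2$, and all forward and backward signals have $p$ columns. So the two vector fields differ at that point by $O(\eta)$ in Frobenius norm.

The distance $d$ between the two flows therefore satisfies $\dot d\le O(d+\eta_n)$ while $d\le1$. Thus $d\to0$ uniformly on $[0,T]$, in probability. The hidden layers and logits of the two networks also differ by $o(1)$, which proves part 2.

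To control later times, put $\tilde W_2=W_2-e^{-\lambda t}W_2(0)$ and
$$\tilde{\mathcal E}=\mathcal L+\tfrac\lambda2\big(|W_1|^2+|\tilde W_2|^2+|W_3|^2\big).$$
For either activation, $\frac d{dt}\tilde W_2=-\nabla_2-\lambda\tilde W_2$ and $\|\nabla_2\|_*\le|W_3||R||W_1|$. It follows that
$$\tfrac d{dt}\tilde{\mathcal E}\le-\lambda e^{-\lambda t}\langle\nabla_2,W_2(0)\rangle\le3\lambda e^{-\lambda t}|W_3||R||W_1|.\tag{9}$$

For the linear flow, $\langle\nabla_1,W_1\rangle=\langle\nabla_2,W_2\rangle$. Hence $f=|\tilde W_2|^2-|W_1|^2$ satisfies $f(0)\le0$ and
$$\dot f=-2\lambda f+2e^{-\lambda t}\langle\nabla_2,W_2(0)\rangle .$$
So $f\le O(e^{-\lambda t})$, with a constant independent of $T$. By (8) and the comparison above, for $T\ge1/\lambda$ the tanh flow has $\tilde{\mathcal E}(T)\le\mathcal E_*+O(e^{-\lambda T})+o(1)$.

As long as $\tilde{\mathcal E}\le1$, inequality (9) bounds its total increase after $T$ by $O(e^{-\lambda T})$, again with a constant independent of $T$. Choose $T$ large, and then let $n\to\infty$. With high probability, $\tilde{\mathcal E}\le2\mathcal E_*$ for all $t\ge T$.

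On $[1/\lambda,T]$, the comparison gives $\mathcal L\le2\mathcal E_*$ directly. This proves part 1, and also shows that $F(\infty)\le2\mathcal E_*$.

*Step 6: part 4.* By Lemma 14 below, with high probability $\Gamma'(\infty)$ is at distance at least $c_0$ from every pair of invariant matrices.

Fix such a $\Gamma'$ and any $\Gamma$, and let $A=\{g\in G:|g\Gamma-\Gamma'|<c_0/3\}$, where $G$ acts by conjugation. Suppose $A$ contains more than half of $G$. Then for every $h\in G$ there is $g\in A$ with $hg\in A$, and hence $|h\Gamma'-\Gamma'|<2c_0/3$. Averaging over $h$ puts $\Gamma'$ within $2c_0/3$ of an invariant pair, a contradiction.

So $A$ contains at most half of $G$. The first run is symmetric and independent of the second, which proves part 4 with gap $c_0/3$. ∎

The remaining lemma uses the notation of the preceding proof.

**Lemma 14.** *There is $c_0=c_0(p,\lambda)>0$ such that, for all large $n$, every second-order point of the tanh objective with $F\le2\mathcal E_*$ has $\Gamma$ at distance at least $c_0$ from every pair of invariant matrices.*

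**Proof.** Otherwise there is a sequence of such points, with $n\to\infty$, whose distance tends to 0. Their weights are $O(1)$ in Frobenius norm. Passing to a subsequence, we may assume that $\Gamma$ tends to an invariant pair $(\Gamma_1,\Gamma_2)$ and that $Z\to Z_\infty$. Write $\Pi\Gamma_1=\alpha\Pi$, with $\alpha\ge0$. We show that these networks become linear, and then apply Theorem 12.

*The limiting logits are invariant.* Stationarity in $W_3$ gives $\lambda W_3=RH_2^\top$. Hence $Z_\infty$ solves $\lambda Z=R(Z)\Gamma_2$. If $Z$ and $Z'$ are two solutions, with negative gradients $R$ and $R'$, then convexity gives
$$0\ge\lambda\langle R-R',Z-Z'\rangle=\big|(R-R')\Gamma_2^{1/2}\big|^2,$$
so $Z=Z'$. The equation is preserved by $G$, so its unique solution is invariant. Thus $R(Z_\infty)$ is invariant too. Its columns sum to zero, so $R\to\rho\Pi$ for some scalar $\rho$.

*Almost unused neurons bound the gradients.* Let $Y=W_2H_1$ and $\Delta=-\nabla_Y\mathcal L=\sigma'(Y)\circ(W_3^\top R)$. Each hidden layer contains a neuron whose incoming and outgoing weights have norm $O(n^{-1/2})$. Add $su$ to its incoming weights and $sv$ to its outgoing weights, where $u$ and $v$ are unit vectors.

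For the neuron in the second layer, the resulting change in $Z$ has first-order coefficient $o(1)$ and second-order coefficient $vu^\top H_1+o(1)$. The coefficient of $s^2$ in $F$ is therefore $\lambda-v^\top RH_1^\top u+o(1)$.

For the neuron in the first layer, the change in $Y$ has coefficients $o(1)$ and $vu^\top+o(1)$. The Hessian of $\mathcal L$ in $Y$ is $O(1)$, so the coefficient of $s^2$ in $F$ is $\lambda-v^\top\Delta u+o(1)$.

These errors are uniform in $u$ and $v$, and both coefficients are nonnegative. Thus
$$\|RH_1^\top\|_{\rm op}\le\lambda+o(1),\qquad\|\Delta\|_{\rm op}\le\lambda+o(1).\tag{10}$$
In particular, $\rho^2\alpha\le\lambda^2$.

*All preactivations tend to zero uniformly.* The preactivation vectors $z\in\mathbb R^p$ of all neurons are bounded. It suffices to show that every convergent sequence of them has limit 0.

A neuron in the first layer with outgoing weights $v$ satisfies
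$$\lambda v=\Delta\sigma(z),\qquad\lambda z=\sigma'(z)\circ(\Delta^\top v).$$
By (10), any limit has $|z|\le|\tanh z|$, which forces $z=0$.

For a neuron in the second layer, eliminating its weights from the stationarity equations gives
$$\lambda^2z=H_1^\top H_1\big(\sigma'(z)\circ R^\top R\,\sigma(z)\big).$$
Any limit therefore satisfies
$$\lambda^2z=\rho^2\,\Gamma_1\big(\sigma'(z)\circ\Pi\sigma(z)\big).\tag{11}$$
Applying $\Pi$ and using $\rho^2\alpha\le\lambda^2$, we obtain $|\Pi z|\le|\Pi\sigma(z)|$. Since tanh strictly shrinks the distance between distinct numbers, all coordinates of $z$ are equal. Then $\Pi\sigma(z)=0$, and (11) gives $z=0$.

*Passing to a linear network.* Uniformly over all preactivations $s$, we now have $\sigma(s)=(1+o(1))s$, $\sigma'(s)=1+o(1)$ and $\sigma''(s)=o(1)$. The value of $\mathcal L$, and its first two derivatives in unit directions, are therefore within $o(1)$ of those of the linear network with the same weights.

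Choose $O_1,O_2\in\mathbb R^{n\times p}$ with orthonormal columns whose spans contain the column space of $W_1$ and the row space of $W_3$, respectively. Put
$$A_1=O_1^\top W_1,\qquad A_2=O_2^\top W_2O_1,\qquad A_3=W_3O_2 .$$
Under the perturbation $(O_1X_1,\,O_2X_2O_1^\top,\,X_3O_2^\top)$, the linear logits become $(A_3+X_3)(A_2+X_2)(A_1+X_1)$. The penalty changes exactly as it does for $(A_1,A_2,A_3)$.

A subsequential limit of $(A_1,A_2,A_3)$ is thus a second-order point of the linear objective of width $p$. It has $F\le2\mathcal E_*$ and product $Z_\infty$.

The matrix $Z_\infty$ is invariant and has loss below $\log p$. Its coefficient on $\Pi$ is therefore nonzero, and its rank is at least $p-1$. But Theorem 12 bounds this rank by $C(p\gamma^2)^{3/4}\le Cp^{9/10}$, a contradiction for large $p$. ∎
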